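# Approximation Schemes for Product Framing under Nested and Mixed Logit Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the product framing problem, a retailer arranges products on a sequence of pages, and each consumer chooses from a random number of leading pages. Gallego, Li, Truong and Wang gave a $6/\pi^2$-approximation for substitutable choice models with a tractable capacitated assortment problem, provided that the number of pages viewed is new better than used in expectation (NBUE). We raise the ratio to $1-\delta$, for every fixed $\delta>0$, and remove the distributional assumption for two families of models. For nested logit with any number of nests and dissimilarity parameters in $(0,1]$, our algorithm is randomized. For mixed logit with a fixed number of classes, it is deterministic.

For general substitutable models, we show that if framing with any fixed number of pages and page-dependent capacities admits an $\alpha$-approximation, then the full problem admits a $(1-\delta)\alpha$-approximation whenever the number of pages viewed has bounded coefficient of variation.

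## 1. Introduction

Online shoppers seldom inspect everything that a retailer lists. On the price-comparison site studied by Brynjolfsson, Dick and Smith (2010), about nine in ten chose from the first page. A retailer must therefore serve patient and impatient consumers with a single display. Products shown early attract the impatient, but may divert the patient from more profitable purchases.

Gallego, Li, Truong and Wang (2020) formalized this trade-off as the *product framing problem*. Their main theorem states that the NEST algorithm earns at least $6/\pi^2\approx0.608$ of the optimal revenue. It requires a substitutable choice model, an algorithm for capacitated assortment optimization, and an NBUE number of pages viewed. They name three models that meet the algorithmic requirement: multinomial logit (MNL), nested logit, and mixed logit with a fixed number of classes.

We show that for all three, neither the constant loss nor the NBUE assumption is necessary. To our knowledge, approximation schemes were previously available only under MNL.

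### 1.1. Model Overview

There are $n$ products and $m$ pages, each holding at most $p$ products. A consumer views the first $X$ pages, where $X$ has a known distribution. She then chooses among the products she has seen, following a choice model that does not depend on $X$. The retailer maximizes expected revenue. As in the original formulation, products may be withheld and pages need not be full.

### 1.2. Results and Implications for Retailers

For every fixed $\delta>0$, we obtain the following guarantees in polynomial time.

- **Nested logit.** For any number of nests, dissimilarity parameters in $(0,1]$, and any distribution of $X$, a randomized algorithm earns $1-\delta$ times the optimum in expectation (Theorem 3).
- **Mixed logit.** For a fixed number of classes and any distribution of $X$, a deterministic algorithm earns $1-\delta$ times the optimum (Theorem 2).
- **General substitutable models.** Suppose that framing with any fixed number of pages and page-dependent capacities has an $\alpha$-approximation. If $X$ has bounded coefficient of variation, as NBUE distributions do, we obtain the ratio $(1-\delta)\alpha$ (Theorem 1).

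The last result needs a stronger subroutine than NEST, which obtains $6\alpha/\pi^2$ from one-page problems. Some strengthening is unavoidable: black-box access to one-page problems and choice probabilities cannot beat $6/\pi^2$ over all substitutable models (Proposition 1).

The analysis also describes good displays. Under any substitutable model, some near-optimal display consists of logarithmically many groups of consecutive positions, and it stays near-optimal however each group is ordered. The exponents in our running times grow very quickly with $1/\delta$, so the algorithms are not practical replacements for NEST.

## 2. Literature Review

### 2.1. Relation to Product Framing

Davis, Topaloglu and Williamson (2015) obtain a constant factor for a problem that corresponds to uniform $X$. Gallego et al. (2020) treat NBUE distributions and prove that framing is NP-hard even under MNL with two pages.

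Aouad and Segev (2021) use approximate dynamic programming to obtain a polynomial-time approximation scheme under MNL, in a variant where every product must be displayed. Feldman and Jiang (2023) give a scheme under MNL with customer-satisfaction constraints. We do not treat these variants, and we claim no novelty for MNL itself.

For arbitrary browsing distributions, El Housni and Udwani (2023) convert an $\alpha$-approximation for capacitated assortments into a guarantee of order $\alpha/\log(mp)$. When all prices are equal, Asadpour, Niazadeh, Saberi and Shameli (2023) obtain $1-1/e$. For nested and mixed logit with general prices, the best earlier guarantees we know are thus essentially $6/\pi^2$ over NBUE distributions and inverse logarithmic over all distributions.

### 2.2. Relation to Approximation Techniques

We use shifting (Hochbaum and Maass 1985), color coding (Alon, Yuster and Zwick 1995), and the trimming of dynamic programs (Ibarra and Kim 1975). Rounding a fixed number of additive statistics is the standard approach to a single mixed logit assortment (Mittal and Schulz 2013, Désir, Goyal and Zhang 2022).

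Lemma 6 rounds a linear program from the top of a tree downward. This idea comes from Garg, Konjevod and Ravi (2000). Bamas, Li and Rohwedder (2025) apply it to tree labelings and satisfy general packing constraints up to polylogarithmic factors. We have only logarithmically many constraints, but need an arbitrarily small expected violation. We achieve this with labels whose precision depends on their depth.

Proposition 1 combines the worst-case revenue curve of Gallego et al. with a hidden-set argument of the kind used by Mirrokni, Schapira and Vondrák (2008).

## 3. Product Framing Problem

Write $[k]=\{1,\dots,k\}$. Product $i\in[n]$ has revenue $r_i\ge0$. A consumer who sees $S$ buys $i\in S$ with probability $P(i,S)$, and we put $R(S)=\sum_{i\in S}r_iP(i,S)$. The model is *substitutable* if $P(i,S)\ge P(i,S')$ whenever $i\in S\subseteq S'$.

A *schedule* is a chain $\emptyset=S(0)\subseteq S(1)\subseteq\dots\subseteq S(m)\subseteq[n]$, and its value is $V(S)=\mathbf E[R(S(X))]$. A *framing* is a schedule that adds at most $p\le n$ products per page. The problem is

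$$V^{\mathsf{OPT}}=\max\{V(S):\ |S(x)\setminus S(x-1)|\le p\ \text{ for all }x\in[m]\}.$$

The capacitated assortment problem is $G(c)=\max_{|S|\le c}R(S)$. Under substitutability, $G(c)/c$ is nonincreasing, since one can keep the products with the largest contributions (Davis et al. 2015).

All input data are rational, and the distribution of $X$ is listed explicitly. We count the evaluation of a choice probability or a real power as one operation.

### 3.1. Limit of the Capacitated Assortment Subroutine

Recall that $X$ is NBUE if $\mathbf E[X-x+1\mid X\ge x]\le\mathbf E[X]$ for all $x$ with $\mathbf P[X\ge x]>0$. The next proposition explains why our results use either a stronger subroutine or the structure of the choice model. All proofs are in Appendix A.

**Proposition 1.** *Consider randomized algorithms that access the choice model only through polynomially many evaluations of $P$ and calls to an exact solver for $G(c)$. No such algorithm guarantees a constant ratio above $6/\pi^2$ for all substitutable models and NBUE distributions.*

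## 4. Approximation Algorithms for Product Framing

### 4.1. Assumptions for Analysis of Algorithms

**Assumption A1.** *The choice model is substitutable.*

**Assumption A2.** *There is an $\alpha>0$ such that, for every fixed $L$, framing with $L$ pages, page-dependent capacities and any page distribution has a polynomial-time $\alpha$-approximation.*

**Assumption A3.** *$\mathbf E[X^2]\le\sigma\,\mathbf E[X]^2$ for a fixed $\sigma\ge1$.*

Gallego et al. assume the case $L=1$ of A2. Their NBUE condition reads $\sum_{y\ge x}\mathbf P[X\ge y]\le\mathbf E[X]\,\mathbf P[X\ge x]$, and summing over $x$ gives A3 with $\sigma=2$.

We assume A1 throughout. **Sections 5 and 6 use neither A2 nor A3.**

### 4.2. Stages and Plans

Replacing $X$ by $pX$ and $m$ by $pm$ gives an equivalent instance with $p=1$ and preserves A3. We work with this instance and call its pages *positions*.

Fix an integer $q\ge40$, and put $\epsilon=1/q$ and $K=(2q)^q$. Divide the positions into consecutive *stages* of lengths

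$$c_t=2^{\max\{0,\lceil t/K\rceil-2\}},\qquad t=1,2,\dots$$

Stage $t$ ends at position $x_t=c_1+\dots+c_t$. For every position $x$ in stage $t$,

$$c_t\le c_{t+1},\qquad c_{t+K}\le2c_t,\qquad x_t\le2Kc_t,\qquad x_t\le2x. \tag{1}$$

Let $T$ be the stage containing $m$. By adding positions that nobody views, we may assume that $m=x_T$. Since $T=O(K\log 2m)$, **enumerating $2^{O(T)}$ objects takes polynomial time** for fixed $q$.

A *plan* is a sequence $B=(B_1,\dots,B_T)$ of disjoint sets of products with $|B_t|\le c_t$. Let $S_t=B_1\cup\dots\cup B_t$, and let $w_t$ be the probability that $X$ lies in stage $t$. Define

$$W(B)=\sum_{t}w_tR(S_t),\qquad W^*=\max_BW(B).$$

This objective treats each consumer as if she finished her stage. A real consumer may stop after seeing products that divert demand, but before seeing those that compensate for them. The next lemma shows that the difference can be repaired at small cost.

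**Lemma 1.** *Let $S$ be a schedule with $|S(x_t)\setminus S(x_{t-1})|\le c_t$ for all $t$. In polynomial time we can find a plan $B$ such that every schedule $S'$ with $S'(x_t)=B_1\cup\dots\cup B_t$ for all $t$ satisfies $V(S')\ge(1-5\epsilon)V(S)$.*

**Corollary 1.** *We have $W^*\ge(1-5\epsilon)V^{\mathsf{OPT}}$. Any plan $B$ can be converted in polynomial time into a framing of value at least $(1-5\epsilon)W(B)$.*

### 4.3. Structure of Near-Optimal Plans

A *pattern* consists of a set of *active* stages and a partition of $[T]$ into intervals called *blocks*. There are at most $4^T$ patterns. A plan *follows* a pattern if $B_t=\emptyset$ at inactive stages.

Write $s\preceq t$ if $s\le t$ and both stages lie in the same block. The *local value* of a plan is

$$W_{\rm loc}(B)=\sum_t w_t\sum_{s\preceq t}\sum_{i\in B_s}r_iP(i,S_t)\ \le\ W(B).$$

It counts a product's revenue only in its own block, although the product still diverts demand in later blocks.

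**Lemma 2.** *There are computable constants $L=L(q)$ and $L'=L'(q,\sigma)$ with the following properties.*

*(a) For every distribution of $X$, some plan follows a pattern with at most $L$ active stages per block and has $W_{\rm loc}\ge(1-4\epsilon)W^*$.*

*(b) Under A3, some plan has at most $L'$ nonempty stages and $W\ge(1-3\epsilon)W^*-\epsilon V^{\mathsf{OPT}}$.*

We call a pattern *sparse* if it has at most $L(q)$ active stages per block.

### 4.4. STAGE Algorithm

1. For every choice of $l\le L'$ stages $t_1<\dots<t_l$, apply A2 to the $l$-page problem in which page $j$ has capacity $c_{t_j}$ and weight $\sum_{t_j\le t<t_{j+1}}w_t$. Here $t_{l+1}=T+1$.
2. Read each solution as a plan, and convert the best plan by Corollary 1.

**Theorem 1.** *Under A1–A3 and for fixed $q$ and $\sigma$, $\mathsf{STAGE}$ runs in polynomial time and $V^{\mathsf{STAGE}}\ge(1-14\epsilon)\,\alpha\,V^{\mathsf{OPT}}$.*

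## 5. Product Framing with Mixed Logit Choice

Give each product a vector $v_i\in\mathbb Q^d_{\ge0}$, and put $v(S)=\sum_{i\in S}v_i$ and $\hat v(S)=\sum_{i\in S}r_iv_i$. Call an efficiently computable map $g:\mathbb R^d_{\ge0}\to[0,\infty]^d$ *tame* if $g_k(z)$ is finite whenever $z_k>0$, and

$$\theta\ge1\ \text{ and }\ z'\le\theta z\quad\Longrightarrow\quad g(z')\ge\theta^{-2}g(z).$$

Vector inequalities are coordinatewise, and $0\cdot\infty=0$. An *aggregate model of dimension $d$* has $P(i,S)=\langle v_i,g(v(S))\rangle$ for a tame $g$. Taking $\theta=1$ shows that it satisfies A1.

Mixed logit with class probabilities $\beta_1,\dots,\beta_d$ is the case $g_k(z)=\beta_k/(1+z_k)$. Cross-nested logit with $d$ nests and $\gamma_k\in(0,1]$ is the case $g_k(z)=z_k^{\gamma_k-1}/(1+\sum_lz_l^{\gamma_l})$.

In such a model, earlier blocks affect the local value of later blocks through only $d$ numbers. This permits a dynamic program, which we state in a form that also serves Section 6. For tame maps $g_1,\dots,g_T$ and disjoint sets $B_t$, define

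$$\Phi(B)=\sum_t\langle\hat v(S_t),g_t(v(S_t))\rangle,\qquad \Phi_{\rm loc}(B)=\sum_t\sum_{s\preceq t}\langle\hat v(B_s),g_t(v(S_t))\rangle.$$

**Lemma 3.** *Fix $d$ and $q$. Suppose we are given a sparse pattern, integers $n_t\ge0$ that vanish at inactive stages, and bounds $\bar z_t\in[0,\infty]^d$. Let $\Phi^*$ be the maximum of $\Phi_{\rm loc}$ subject to $|B_t|\le n_t$ and $v(S_t)\le\bar z_t$ for all $t$. In polynomial time we can find disjoint sets $B_t$ with*

$$|B_t|\le n_t,\qquad v(S_t)\le(1+\epsilon)\bar z_t,\qquad \Phi(B)\ge(1-\epsilon)\Phi^*.$$

### 5.1. BLOCK Algorithm

1. For every sparse pattern, apply Lemma 3 with $g_t=w_tg$, $\bar z_t=\infty$, and $n_t=c_t$ at active stages.
2. Convert the best resulting plan by Corollary 1.

**Theorem 2.** *Consider an aggregate model of fixed dimension, such as mixed logit with a fixed number of classes. For fixed $q$ and every distribution of $X$, $\mathsf{BLOCK}$ runs in polynomial time and $V^{\mathsf{BLOCK}}\ge(1-15\epsilon)V^{\mathsf{OPT}}$.*

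## 6. Product Framing with Nested Logit Choice

Now the products have scalar weights $v_i>0$ and are partitioned into nests $N_1,\dots,N_J$, where $J\le n$ is part of the input. Nest $k$ has dissimilarity parameter $\gamma_k\in(0,1]$. Put

$$D_k(S)=v(S\cap N_k)^{\gamma_k},\qquad F_k(S)=\hat v(S\cap N_k)\,v(S\cap N_k)^{\gamma_k-1},$$

and let $D=1+\sum_kD_k$ and $F=\sum_kF_k$. For $i\in S\cap N_k$,

$$P(i,S)=\frac{v_i\,v(S\cap N_k)^{\gamma_k-1}}{D(S)},\qquad\text{so that}\qquad R(S)=\frac{F(S)}{D(S)}.$$

This model satisfies A1, and $D$ is nondecreasing and subadditive. Its dimension is $J$, so Theorem 2 does not apply directly. We instead guess the denominators $D(S_t)$, after which the nests interact through only $2T$ packing constraints.

### 6.1. Structural Results

There are too many sequences of denominators to enumerate, so we guess them in pieces. Put $Q=qn$. Since a plan may show a single product to everyone,

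$$G(n)\le\sum_iR(\{i\})\le nW^*,\qquad\text{and hence}\qquad G(n)/Q\le\epsilon W^*. \tag{2}$$

An *epoch* is an interval $[a,b]$ of stages together with *targets* $\Delta_a\le\dots\le\Delta_b\le2Q^q\Delta_a$. Each target is an integer power of $1+\epsilon$ in $[1,2D([n])]$.

There are at most $2^{T+N}$ nondecreasing sequences of a given length at most $T$ over $N$ values. Once $\Delta_a$ is fixed, only $N=O(\log2n)$ values are available for fixed $q$. Hence there are polynomially many epochs.

A sequence of epochs is *separated* if their intervals are disjoint and increasing, and the first target of each epoch is at least $Q/2$ times the last target of its predecessor.

Fix a pattern. A *fit* for an epoch consists of disjoint sets $B_a,\dots,B_b$ that follow the pattern and satisfy $|B_t|\le c_t$ and $D(C_t)\le\Delta_t$, where $C_t=B_a\cup\dots\cup B_t$. For $i\in C\cap N_k$, put

$$f_t(i,C)=w_t\,r_iv_i\,v(C\cap N_k)^{\gamma_k-1}/\Delta_t.$$

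The *score* $\Psi$ of the epoch is the maximum over fits of $\sum_{s\preceq t}\sum_{i\in B_s}f_t(i,C_t)$, where $s$ and $t$ both range over $[a,b]$.

**Lemma 4.** *For some sparse pattern, some separated sequence of epochs has total score at least $(1-7\epsilon)W^*$.*

Different epochs may use the same nest. The next lemma bounds the resulting loss.

**Lemma 5.** *For all $A,C\subseteq[n]$ and $\Delta\ge D(C)$, we have $R(A\cup C)\ge\big(F(C)-2G(n)D(A)\big)/\Delta$.*

### 6.2. Packing with Logarithmically Many Constraints

Suppose that each of $J$ agents has an explicit menu of options. Option $o$ has a rational profit $\phi_o\ge0$ and a load $a_o\in\mathbb Q^d_{\ge0}$. A *selection* $(o_1,\dots,o_J)$ takes one option per agent. It is *feasible* if its total load $Y=\sum_ka_{o_k}$ is at most $\mathbf 1$.

**Lemma 6.** *Suppose that a feasible selection exists. For fixed $\epsilon$, in time $2^{O(d)}$ times a polynomial in the input size, we can construct a distribution over selections, compute its expected profit, and sample from it. Its expected profit is at least the profit of every feasible selection, and*

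$$\mathbf E[(Y_j-1)^+\mid o_k]\le\epsilon\qquad\text{for all }j\in[d],\ k\in[J].$$

The conditioning prevents profitable options from being chosen mainly when a constraint is badly violated. Taking the nests as agents yields the following result.

**Lemma 7.** *Given a sparse pattern and an epoch, in polynomial time we can compute a number $\Pi\ge(1-2\epsilon)\Psi$ and sample disjoint sets $B_a,\dots,B_b$ with $|B_t|\le c_t$ such that*

$$\mathbf E\sum_{t=a}^b\frac{w_tF(C_t)}{\max\{\Delta_t,D(C_t)\}}\ge(1-10\epsilon)\Pi,\qquad \mathbf E[D(C_b)]\le2\Delta_b. \tag{3}$$

### 6.3. EPOCH Algorithm

1. Compute $\Pi$ for every sparse pattern and every epoch.
2. Find the pattern and separated sequence with the largest total $\Pi$. For each pattern, this is a longest-path problem in an acyclic graph.
3. Sample the sets of each chosen epoch and leave all other stages empty. Keep only the first occurrence of each product.
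4. Convert the resulting plan by Corollary 1.

**Theorem 3.** *Consider nested logit with any number of nests and $\gamma_k\in(0,1]$. For fixed $q$ and every distribution of $X$, $\mathsf{EPOCH}$ runs in polynomial time, always returns a framing, and satisfies*

$$\mathbf E[V^{\mathsf{EPOCH}}]\ge(1-39\epsilon)V^{\mathsf{OPT}}.$$

Taking $q=\lceil40/\delta\rceil$ in Theorems 1–3 gives the guarantees of Section 1.2.

## 7. Conclusion and Future Work

Product framing admits approximation schemes, for every distribution of pages viewed, under nested logit with dissimilarity parameters in $(0,1]$ and under mixed logit with a fixed number of classes. It remains to reduce the dependence of the running times on the accuracy. Our arguments also do not cover consumers whose preferences are correlated with $X$, or displays in which every position must be filled.

## Appendix A: Collection of Proofs

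### A.1. Proofs in Section 3

**Proof of Proposition 1.** Let $X=\min(Z,m)$, where $Z$ is geometric on $\{1,2,\dots\}$. This distribution is NBUE. Put $u(y)=y/\mathbf E[\min(Z,y)]$. Then $u(1)=1$, $u$ is nondecreasing, and $u(y)/y$ is nonincreasing.

Gallego et al. (2020, proof of Proposition 4) show that $\mathbf E[u(Z)]\to\pi^2/6$ as $\mathbf E[Z]\to\infty$. By monotone convergence, we can fix $Z$ and $m$ so that $\mathbf E[u(X)]$ is as close to $\pi^2/6$ as we wish. We then let $p\to\infty$.

Take disjoint groups of products $N_0,\dots,N_m$, with $|N_0|=p^2$ and $|N_y|=yp$ for $y\ge1$. Inside $N_0$, choose a uniformly random chain $H_1\subset\dots\subset H_m$ with $|H_y|=yp$. All revenues equal $u(m)$. For $i\in S$, let $r_iP(i,S)$ be the largest applicable number among the following:

- $u(y)/(yp)$, if $S\subseteq N_y$ or $S\subseteq H_y$ for some $y\in[m]$;
- $1/p$, if $S\subseteq N_0$ and $|S|\le\sqrt p$;
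- $0$.

Each condition is inherited by subsets, so the model is substitutable. Since $R(S)\le u(m)$, the purchase probabilities sum to at most one. The hidden chain is a framing of value $\mathbf E[u(X)]$.

Every $G(c)$ is attained inside one of $N_1,\dots,N_m$, so the solver can answer independently of the chain. An evaluation at $S$ agrees with the model that has no chain, unless $S\subseteq H_m$ and $|S|>\sqrt p$. For fixed $S$, this event has probability at most $(m/p)^{\sqrt p}$.

Run the algorithm on the model with no chain, and apply a union bound to its queries and its $m$ output assortments. With probability $1-o(1)$, its execution and revenue are the same in both models.

Without the chain, a framing earns revenue only while its assortment stays within one group. For $N_y$ with $y\ge1$, it earns at most $\mathbf E[\min(X,y)]\,u(y)/y=1$. For $N_0$, it earns at most $1/\sqrt p$. The algorithm's expected revenue is therefore at most $1+o(1)$ for some chain. □

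### A.2. Proofs in Section 4

**Proof of Lemma 1.** Let $A_t=S(x_t)\setminus S(x_{t-1})$. Choose $h$ uniformly from $\{0,\dots,q-1\}$, put $\ell=(2q)^h$, and choose $t_0$ uniformly from $[q\ell]$. Since $q\ell\le K$, the stages up to $t_0$ are single positions.

Divide the later stages into *rounds* of $q\ell$ stages, the last possibly shorter. Call the first $2\ell$ stages of each round, and their positions, *reserved*. Each stage is reserved with probability at most $2\epsilon$.

For a position $y$ in an unreserved stage $t$, let $C(y)$ consist of the products in $S(y)\cap A_s$, over all unreserved $s$ with $t-s\notin[\ell,2q\ell)$. For reserved $y$, let $C(y)=\emptyset$. Put

$$\rho(y)=\sum_{i\in C(y)}r_iP(i,S(y)).$$

The $q$ possible intervals $[\ell,2q\ell)$ are disjoint. Hence each $i\in S(y)$ belongs to $C(y)$ with probability at least $1-5\epsilon$. By enumeration, we can find $h$ and $t_0$ with $\mathbf E[\rho(X)]\ge(1-5\epsilon)V(S)$.

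In each round that has an unreserved position, let $y^*$ be one that maximizes $\rho$. Let $t^*$ be its stage, and let $f$ be the first stage of the round. Build the plan as follows.

1. Put $A_t$ in stage $t$ for $t\le t_0$.
2. Put $A_{t-q\ell}$ in each unreserved stage $t$ of the second and later rounds.
3. In the reserved stages of a round, put the products of $C(y^*)\cap A_s$ for all $s$ with $t^*-s<\ell$.
4. Keep only the first occurrence of each product.

Step 2 is feasible because $c_t$ is nondecreasing. Step 3 places at most $\ell c_{t^*}\le2\ell c_f$ products, by (1), so they fit in the reserved stages.

We claim that every unreserved position $y$ of the round satisfies

$$C(y^*)\subseteq S'(y)\subseteq S(y^*).$$

Everything placed by the end of the round lies in $C(y^*)$ or in some $A_s$ with $s<f$. This gives the second inclusion. For the first, take $i\in C(y^*)\cap A_s$. If $t^*-s<\ell$, then $i$ is placed by the end of the reserved stages. Otherwise $s\le t^*-2q\ell$ and $s$ is unreserved, so $i$ is placed by stage $s+q\ell<f$.

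By A1, $R(S'(y))\ge\rho(y^*)\ge\rho(y)$. For $y\le t_0$ we have $S'(y)=S(y)$, and for reserved $y$ we have $\rho(y)=0$. Thus $V(S')\ge\mathbf E[\rho(X)]$. □

**Proof of Corollary 1.** For the first claim, apply Lemma 1 to an optimal framing and let $S'$ be constant on each stage. For the second, apply it to the schedule that equals $S_t$ throughout stage $t$. Let $S'$ list each set of the resulting plan within its stage, one product per position. □

**Proof of Lemma 2.** We may assume that $W^*>0$.

*Step 1: creating gaps.* Put $H=K(1+\lceil\log_22K\rceil)$, so that $c_{t+H}\ge2Kc_t\ge x_t$. Divide the stages into *windows* of length $qH$, except that the first has a uniformly random length in $[qH]$ and the last may be shorter. In every window but the first, the first $H$ stages form its *gap*.

Delete from an optimal plan the products placed in gaps. Set $w'_t=0$ in gaps and $w'_t=w_t$ elsewhere. Each stage lies in a gap with probability at most $\epsilon$. Thus each term $w_tr_iP(i,S_t)$ survives with probability at least $1-2\epsilon$, and surviving terms do not decrease, by A1. Fix windows for which the remaining plan, with assortments $S_t$, satisfies

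$$\sum_tw'_tR(S_t)\ge(1-2\epsilon)W^*.$$

*Step 2: selecting windows.* Put $\Lambda_t=\sum_{s\ge t}w'_s$. For $u\in(0,\Lambda_1]$, let $t(u)$ be the stage with $\Lambda_{t+1}<u\le\Lambda_t$. Let $z(u)$ be the $w'$-weighted average of $R(S_t)$ over the window containing $t(u)$. Then $\int_0^{\Lambda_1}z(u)\,du=\sum_tw'_tR(S_t)$.

For $\xi$ uniform on $[0,1]$, let $u_k=\Lambda_1e^{-\epsilon(k+\xi)}$ for $k\ge0$. A change of variables gives

$$\mathbf E\sum_{k\ge0}(u_k-u_{k+1})z(u_k)=\frac{1-e^{-\epsilon}}{\epsilon}\int_0^{\Lambda_1}z(u)\,du\ \ge\ (1-3\epsilon)W^*.$$

Fix a $\xi$ for which the sum is at least this large. *Select* the window containing $t(u_k)$ whenever $z(u_k)\ge z(u_j)$ for all $j<k$. The averages of the selected windows are then nondecreasing.

Define a new plan, with assortments $\hat S_t$, that adds nothing in unselected windows. Consider a selected window that begins at stage $f$, and let $t^*$ maximize $R(S_t)$ over its non-gap stages. If $f>1$, add the missing products of $S_{f-1}$ in the last gap stage. They fit because $x_{f-1}\le c_{f+H-1}$. Then copy the old plan through stage $t^*$, and add nothing more in this window.

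At a non-gap stage $t$ of the window, $\hat S_t=S_{\min(t,t^*)}$, which earns at least $R(S_t)$. After the window, the assortment remains $S_{t^*}$ until the next selected window, and it earns at least the window's average.

Let $\hat z(u)$ be the average of the last selected window at or before the window of $t(u)$. Then $\hat z(u)\ge z(u_k)$ whenever $u\le u_k$. Therefore

$$\sum_tw'_tR(\hat S_t)\ \ge\ \int_0^{u_0}\hat z(u)\,du\ \ge\ \sum_{k\ge0}(u_k-u_{k+1})z(u_k)\ \ge\ (1-3\epsilon)W^*. \tag{4}$$

*Step 3: part (a).* Declare the stages of selected windows active. For $\xi'$ uniform on $[0,1]$, group the stages into blocks by the value of $\lfloor\xi'+\epsilon\ln(\Lambda_1/\Lambda_t)\rfloor$. Stages with $\Lambda_t=0$ join the last block.

Within a block, the positive values of $\Lambda_t$ vary by a factor of at most $e^q$. Such a range contains at most $q^2+1$ of the points $u_k$. Allowing for the two boundary windows, a block has at most $L=(q^2+3)qH$ active stages.

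Consider a product $i$ added at a stage $s$ with $\Lambda_s>0$. A stage $t\ge s$ with $w'_t>0$ lies in a different block with probability at most $\epsilon\ln(\Lambda_s/\Lambda_t)$. Also,

$$\sum_{t\ge s}w'_t\ln(\Lambda_s/\Lambda_t)\le\int_0^{\Lambda_s}\ln(\Lambda_s/u)\,du=\Lambda_s.$$

The logarithm is nondecreasing in $t$, while $P(i,\hat S_t)$ is nonincreasing. Chebyshev's sum inequality therefore gives

$$\sum_{t\ge s}w'_t\ln(\Lambda_s/\Lambda_t)\,P(i,\hat S_t)\le\sum_{t\ge s}w'_tP(i,\hat S_t).$$

Counting revenue only within blocks thus loses at most an $\epsilon$ fraction of the left side of (4) in expectation. Since $w\ge w'$, some $\xi'$ gives $W_{\rm loc}\ge(1-4\epsilon)W^*$.

*Step 4: part (b).* Let $k_0=\lceil2q\ln(6\sigma q)\rceil$, and stop adding products after the window containing $t(u_{k_0})$. At most $L'=(k_0+1)qH$ stages are nonempty. The later stages have total $w'$-weight at most $\eta=e^{-\epsilon k_0}\le(6\sigma q)^{-2}$.

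Put $\mu=\mathbf E[X]$ and $y=\lceil\sigma\mu\rceil\le2\sigma\mu$. For $x$ in stage $t$, (1) gives $R(\hat S_t)\le G(x_t)\le G(y)\max\{1,2x/y\}$. By the Cauchy–Schwarz inequality and A3, the loss from stopping is at most

$$\sqrt\eta\;G(y)\sqrt{1+4\mathbf E[X^2]/y^2}\le\sqrt{5\eta}\,G(y).$$

To bound $G(y)$, list an optimal assortment for $G(y)$ in decreasing order of contribution. As in the analysis of NEST, A1 gives $V^{\mathsf{OPT}}\ge G(y)\mathbf E[\min(X,y)]/y$. Since $\min(x,y)\ge x-x^2/(4y)$, we have $\mathbf E[\min(X,y)]\ge3\mu/4$. Hence $G(y)\le(8\sigma/3)V^{\mathsf{OPT}}$, and the loss is at most $6\sigma\sqrt\eta\,V^{\mathsf{OPT}}\le\epsilon V^{\mathsf{OPT}}$. □

**Proof of Theorem 1.** Step 1 solves at most $2^T$ problems with at most $L'$ pages. Up to a normalization of the weights, each is exactly the problem of maximizing $W$ over plans that use only the chosen stages. By Lemma 2(b) and Corollary 1, the output has value at least

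$$(1-5\epsilon)\,\alpha\,\big[(1-3\epsilon)(1-5\epsilon)-\epsilon\big]V^{\mathsf{OPT}}\ge(1-14\epsilon)\,\alpha\,V^{\mathsf{OPT}}.\qquad\square$$

### A.3. Proofs in Section 5

**Proof of Lemma 3.** Put $\theta=1+\epsilon/5$.

*One block.* A *filling* of a block assigns disjoint sets $B_t$ with $|B_t|\le n_t$ to its active stages. Its statistics are the at most $2dL$ coordinates of the vectors $v(B_t)$ and $\hat v(B_t)$.

Process the products one at a time, extending each stored filling in each of the at most $L+1$ feasible ways. Group the results by their exact cardinalities and by the cells of their statistics in a geometric grid of ratio $\theta^{1/n}$, with zero in a cell of its own. Keep one filling per group.

The list has polynomial size. By induction on the products, every filling has a stored *representative* with the same cardinalities and with each statistic within a factor $\theta$ in either direction.

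*Combining blocks.* A partial solution chooses a stored filling for each of the first $j$ blocks. Different blocks may use the same product. Put $z_t=\sum_{s\le t}v(B_s)$, and define the *nominal value* as

$$\sum_t\sum_{s\preceq t}\langle\hat v(B_s),g_t(z_t)\rangle,$$

where $t$ ranges over these $j$ blocks.

Process the blocks in order, extending each stored partial solution by each stored filling. Discard those that violate $z_t\le\theta^2\bar z_t$ for some $t$. Group the rest by the cell of their last $z_t$ in a geometric grid of ratio $\theta^{1/T}$, and keep one of largest nominal value per group. This takes polynomial time.

Let $B^*$, with assortments $S^*_t$, attain $\Phi^*$. We claim that after $j$ blocks, some stored solution has two properties:

- at its last stage, $z_t\le\theta^{1+j/T}v(S^*_t)$;
- its nominal value is at least $\theta^{-5}$ times the contribution of these blocks to $\Phi^*$.

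The claim is trivial for $j=0$. Extend such a solution by the representative of the next filling of $B^*$. Throughout the new block, $z_t\le\theta^{1+j/T}v(S^*_t)\le\theta^2v(S^*_t)$, so the extension is not discarded. Each new term loses at most a factor $\theta$ through $\hat v$ and $\theta^4$ through $g_t$. Grouping costs at most a factor $\theta^{1/T}$ in the last $z_t$, and nothing in nominal value. This proves the claim.

Take the best complete solution and keep only the first occurrence of each product. Then $v(S_t)\le z_t\le(1+\epsilon)\bar z_t$. The original sets $B_s$ with $s\preceq t$ are disjoint subsets of $S_t$, and $g_t$ is nonincreasing. Hence $\Phi$ is at least the nominal value, which is at least $\theta^{-5}\Phi^*\ge(1-\epsilon)\Phi^*$. □

**Proof of Theorem 2.** Here $\Phi=W$ and $\Phi_{\rm loc}=W_{\rm loc}$, and there are at most $4^T$ patterns. Corollary 1 and Lemmas 2(a) and 3 give the ratio $(1-5\epsilon)^2(1-4\epsilon)(1-\epsilon)\ge1-15\epsilon$. □

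### A.4. Proofs in Section 6

**Proof of Lemma 4.** Take the pattern and plan of Lemma 2(a). The *level* $\lfloor\log_QD(S_t)\rfloor$ is nondecreasing in $t$. Discard the residue class of levels modulo $q$ whose stages $t$ contribute least to $W_{\rm loc}$. This loses at most an $\epsilon$ fraction.

The discarded levels cut the remaining levels into runs of at most $q-1$ consecutive integers. The stages whose levels lie in one run form an interval. Consider a nonempty such interval $[a',b]$, and let $b^-$ be the end of the previous one, or $0$ if there is none.

Define an epoch on $[b^-+1,b]$ by rounding $D(S_{\max(t,a')})$ up to a power of $1+\epsilon$ to obtain $\Delta_t$. Its targets vary by a factor of at most $2Q^q$. If $b^->0$, the levels of $b^-$ and $a'$ differ by at least two, so $D(S_{a'})\ge QD(S_{b^-})$. Hence these epochs are separated.

The sets $B_t$ of the plan form a fit, with $C_t=S_t\setminus S_{b^-}$. For $t\in[a',b]$ and $i\in C_t$, we have $f_t(i,C_t)\ge w_tr_iP(i,S_t)/(1+\epsilon)$. By (2), the omitted products satisfy

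$$\sum_{i\in S_{b^-}}r_iP(i,S_t)\le\frac{F(S_{b^-})}{D(S_t)}\le\frac{G(n)}{Q}\le\epsilon W^*.$$

Since $\sum_tw_t=1$, the total score is at least $[(1-\epsilon)(1-4\epsilon)-\epsilon]W^*/(1+\epsilon)\ge(1-7\epsilon)W^*$. □

**Proof of Lemma 5.** For each nest meeting $C$, put $a_k=v(A\cap N_k)$, $b_k=v(C\cap N_k)$ and $\theta_k=a_k/(a_k+b_k)$. For the other nests, put $\theta_k=0$. Then

$$F_k(A\cup C)\ge(1-\theta_k)^{1-\gamma_k}F_k(C)\ge(1-\theta_k)F_k(C).$$

Also $\theta_kD_k(C)\le D_k(A)$, because $\theta_k\le\theta_k^{\gamma_k}$ and $\theta_kb_k\le a_k$.

Form a random set $C'$ by including each $C\cap N_k$ with probability $\theta_k$. Taking expectations in $F(C')\le G(n)D(C')$ gives $\sum_k\theta_kF_k(C)\le G(n)D(A)$. Since $D(A\cup C)\le D(A)+\Delta$, we obtain

$$F(C)-G(n)D(A)\le F(A\cup C)\le R(A\cup C)\,\Delta+G(n)D(A).\qquad\square$$

**Proof of Lemma 6.** Put $\kappa=\epsilon^2/16$, $\kappa_\ell=\kappa(2/3)^\ell$ and $M=d/\kappa$. Call an option *heavy* if $\|a_o\|_1>\kappa$, and *light* otherwise. Let $o^*$ be a most profitable feasible selection. It has at most $M$ heavy options.

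*Step 1: a tree of buckets.* Naor, Schulman and Srinivasan (1995) construct, in time $2^{O(M)}\mathrm{poly}(J)$, a family of maps $[J]\to[M]$ such that every set of at most $M$ elements is mapped injectively by some member. One of these maps divides the agents into $M$ *buckets*, each containing at most one heavy option of $o^*$.

Weight each bucket by the 1-norm of its load under $o^*$. Taking weighted medians recursively gives a binary search tree on the buckets in which every subtree rooted at depth $\ell$ has weight at most $d2^{-\ell}$. There are at most $4^M$ binary search trees on $[M]$.

Each node has three *parts*: its own bucket, its left subtree and its right subtree. A *label* at depth $\ell$ assigns to each part a vector $b\in(\kappa_\ell\mathbb Z_{\ge0})^d$, where the three 1-norms sum to at most $d2^{-\ell}$. The vector $b$ specifies the *box* $b+[0,\kappa_\ell]^d$.

With $s=\lfloor M(3/4)^\ell\rfloor$, the number of labels at depth $\ell$ is

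$$\binom{3d+s}{s}=\sum_j\binom{3d}{j}\binom sj\le\sum_j\frac{(3ds)^j}{(j!)^2}\le e^{2\sqrt{3ds}}.$$

These exponents sum to $O(d)$ over all depths. Thus each path from the root has only $2^{O(d)}$ labelings. We enumerate the map, the tree and the label of the root.

*Step 2: a random process.* Consider processes made of the following random *decisions*.

1. Each non-root node draws its label. This decision *governs* the agents in its subtree.
2. Each node draws a *lead*, which is either nothing or a heavy option of one agent in its bucket. This decision governs the agents in the bucket.
3. Each agent draws its option. The option equals the lead if the lead belongs to this agent, and must be light otherwise. This decision governs that agent.

The decisions form a tree below the fixed root label. The parent of a label is the label of the parent node, the parent of a lead is its node's label, and the parent of an option is its bucket's lead. Each decision uses fresh randomness, with a distribution that depends only on the outcomes of its ancestors.

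A *history* of a decision lists its outcome and those of its ancestors. The number of histories is $2^{O(d)}$ times a polynomial.

*Step 3: the linear program.* Introduce a variable $y_h\ge0$ for each history $h$, with value $1$ for the fixed root label. For each decision and each history $h^-$ of its parent, require the variables of the extensions of $h^-$ to sum to $y_{h^-}$. Any solution defines a process, with transition probabilities $y_h/y_{h^-}$, in which $h$ has probability $y_h$.

Let $Y^e$ be the total load of the agents governed by decision $e$. For a history $h$ of $e$, the vector $y_h\mathbf E[Y^e\mid h]$ is linear in the variables. Indeed, it is the sum of $y_{h'}a_o$ over the option histories $h'$ that extend $h$, where $o$ is the last outcome of $h'$. We can therefore impose the following as linear constraints:

- $\mathbf E[Y]\le\mathbf 1$;
- for every label or lead decision $e$ and every history $h$ of $e$ with $y_h>0$, the vector $\mathbf E[Y^e\mid h]$ lies in the box that the parent label assigns to the part governed by $e$.

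Maximize the expected profit, which is also linear, and keep the best solution over the enumeration in Step 1. For the correct choices, $o^*$ gives a feasible deterministic process, whose labels are obtained by rounding down the loads of the parts. This proves the claims on profit and running time.

*Step 4: the violation.* Give a label or lead decision the *width* $\omega_e=\kappa_\ell$, where $\ell$ is the depth of its parent label. Give an option decision width $\kappa$. The widths of the decisions that govern any one agent sum to at most $\kappa+\sum_{\ell\ge0}\kappa_\ell=4\kappa$.

Fix $j$. Given the parent history $h^-$, the random variable $Z_e=\mathbf E[Y^e_j\mid h]$ lies in an interval $[b,b+\omega_e]$ with $b\ge0$. For an option decision, this holds because the option is either forced or light. Consequently,

$$|Z_e-\mathbf E[Z_e\mid h^-]|\le\omega_e,\qquad \operatorname{Var}(Z_e\mid h^-)\le\mathbf E[(Z_e-b)^2\mid h^-]\le\omega_e\,\mathbf E[Y^e_j\mid h^-].$$

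Reveal the decisions one at a time, ancestors first, starting with the path to agent $k$'s option. Revealing $e$ affects the conditional distribution only of the agents it governs. It therefore changes the conditional mean of $Y_j$ by exactly $Z_e-\mathbf E[Z_e\mid h^-]$.

Let $\mathcal H$ be the history of agent $k$'s option. The first inequality above gives $\mathbf E[Y_j\mid\mathcal H]\le1+4\kappa$. The remaining changes are martingale increments, so the second gives

$$\operatorname{Var}(Y_j\mid\mathcal H)\le\sum_e\omega_e\,\mathbf E[Y^e_j\mid\mathcal H]\le4\kappa\,\mathbf E[Y_j\mid\mathcal H]\le5\kappa.$$

Thus $\mathbf E[(Y_j-1)^+\mid\mathcal H]\le4\kappa+\sqrt{5\kappa}\le\epsilon$. Since $\mathcal H$ determines $o_k$, the lemma follows. □

**Proof of Lemma 7.**

*Step 1: menus.* An *envelope* is a sequence $(\Gamma_t,n_t)_{t=a}^b$ of the following form.

- The $\Gamma_t$ are nondecreasing integer powers of $1+\epsilon$ in $[\epsilon\Delta_a/n,\Delta_b]$.
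- We have $n_t=\lfloor j_th_t/(4qK)\rfloor$. The $h_t$ are nondecreasing, and each is zero or a power of two not exceeding $2n$. The $j_t$ lie in $\{0,\dots,4qK\}$ and vanish at inactive stages.

Both nondecreasing sequences range over $O(\log2n)$ values, so there are $2^{O(T+\log2n)}$ envelopes.

For each nest $k$ and each envelope, apply Lemma 3 to the products of $N_k$ and the stages of the epoch. Use $d=1$, $g_t(z)=w_tz^{\gamma_k-1}/\Delta_t$ and $\bar z_t=\Gamma_t^{1/\gamma_k}$. The output is an option for nest $k$. It adds at most $n_t$ products at stage $t$, and its value of $D_k$ at that stage is at most $(1+\epsilon)\Gamma_t$.

The profit of the option is its value $\Phi$, rounded down to a power of $1+\epsilon$ if positive. With $\tau=(1+\epsilon)^3$, give it two loads for each stage $t$:

$$\frac{n_t}{\tau c_t}\qquad\text{and}\qquad\frac{(1+\epsilon)\Gamma_t+1/J}{\tau\Delta_t}.$$

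*Step 2: a profitable feasible selection.* Take a fit $B^*$ that attains $\Psi$, with unions $C^*_t$. For nest $k$, choose the least allowed values satisfying

$$\Gamma^k_t\ge D_k(C^*_t),\qquad h^k_t\ge|C^*_t\cap N_k|,\qquad \frac{j^k_th^k_t}{4qK}\ge|B^*_t\cap N_k|.$$

Then $\sum_kh^k_t\le2x_t$, so (1) gives $\sum_kn^k_t\le c_t+2x_t/(4qK)\le(1+\epsilon)c_t$. Also,

$$1+(1+\epsilon)\sum_k\Gamma^k_t\le(1+\epsilon)^2\big(D(C^*_t)+\epsilon\Delta_a\big)\le\tau\Delta_t.$$

The options of these envelopes therefore form a feasible selection. The part of $B^*$ in each nest satisfies the constraints of its envelope, and $\Psi$ is the sum of the values $\Phi_{\rm loc}$ of these parts. By Lemma 3, the selection has profit at least $(1-2\epsilon)\Psi$.

Apply Lemma 6 with $d\le2T$, which takes polynomial time. Let $\Pi\ge(1-2\epsilon)\Psi$ be the resulting expected profit.

*Step 3: restoring the capacities.* Sample a selection. Let $\tilde B_t$ be the union over nests of its sets at stage $t$, and let $\tilde C_t=\tilde B_a\cup\dots\cup\tilde B_t$. Put

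$$\xi_s=(|\tilde B_s|/c_s-1)^+,\qquad\zeta_t=(D(\tilde C_t)/\Delta_t-1)^+.$$

Each is at most $(\tau Y_j-1)^+\le\tau-1+\tau(Y_j-1)^+$ for the corresponding coordinate $j$. Given the option of any one nest, each therefore has expectation at most $(1+\epsilon)^4-1\le5\epsilon$.

Let $B_s$ be a uniformly random subset of $\tilde B_s$ of size $\min\{c_s,|\tilde B_s|\}$. Given the selection, a product $i\in\tilde B_s$ survives with probability $1/(1+\xi_s)$.

Deleting products cannot increase $D$, and cannot decrease $f_t(i,\cdot)$ for a surviving product. Given the selection, the expected contribution of $i$ at stage $t\ge s$ to the sum in (3) is thus at least

$$\frac{f_t(i,\tilde C_t)}{(1+\xi_s)(1+\zeta_t)}\ge f_t(i,\tilde C_t)\,(1-\xi_s-\zeta_t).$$

Both $s$ and $f_t(i,\tilde C_t)$ are determined by the option of the nest containing $i$. Conditioning on that option, and then summing over $i$ and $t$, gives the first inequality in (3). For the second, $\mathbf E[D(C_b)]\le(1+\mathbf E[\zeta_b])\Delta_b\le2\Delta_b$. □

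**Proof of Theorem 3.** There are polynomially many patterns and epochs, so the running time is polynomial. Step 3 always yields a plan. By Lemmas 4 and 7, the chosen sequence has total $\Pi$ at least $(1-9\epsilon)W^*$.

At a stage $t$ of a chosen epoch, the assortment is $A\cup C_t$, where $A$ is the union of the sets from earlier epochs. In the first epoch, $A=\emptyset$ and the revenue is at least $F(C_t)/\max\{\Delta_t,D(C_t)\}$.

In a later epoch, the subadditivity of $D$, separation and (3) give

$$\mathbf E[D(A)]\le2\Delta_t\sum_{j\ge1}(2/Q)^j\le5\Delta_t/Q.$$

Apply Lemma 5 with $\Delta=\max\{\Delta_t,D(C_t)\}$, and use (2), to obtain

$$\mathbf E[R(A\cup C_t)]\ge\mathbf E\left[\frac{F(C_t)}{\max\{\Delta_t,D(C_t)\}}\right]-10\epsilon W^*.$$

Multiply by $w_t$ and sum over the stages of the chosen epochs. By (3), the expected value of the plan is at least

$$\big[(1-10\epsilon)(1-9\epsilon)-10\epsilon\big]W^*\ge(1-29\epsilon)W^*.$$

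Corollary 1 now gives $\mathbf E[V^{\mathsf{EPOCH}}]\ge(1-5\epsilon)^2(1-29\epsilon)V^{\mathsf{OPT}}\ge(1-39\epsilon)V^{\mathsf{OPT}}$. □
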